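\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tm}[1]{\left\lVert#1\right\rVert_{(\delta)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{\LARGE\bf Instance-Optimal Importance Sampling For Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to build a coreset is to draw $m$ input points independently from a distribution $q$ and to weight each of them inversely to its probability. Sensitivities, leverage scores and their variants are different choices of $q$. Their guarantees do not say how well one could have done on the data at hand.

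We show how to compute a distribution whose error is within a \emph{universal constant} of the error of the best distribution \emph{for the given input}, with the same sample size and the same failure probability. The guarantee holds for every non-negative loss, up to an additive $O(1/m)$ that disappears for shape-fitting problems. It involves no logarithm, no VC-dimension and no total sensitivity. For the expected error of unbiased sampling, the factor is $4/3$ up to terms of order $1/\sqrt m$.

The algorithm only needs to find the query on which a given reweighting of the input errs the most. It therefore runs in polynomial time for $k$-SVD and $k$-PCA, and in fixed-parameter time for $k$-means and $k$-median. The main tool is a convex relaxation in which all candidate sampling rates of a point share one Poisson process, and which is rounded by a conditional expectation.

We also prove that exact sensitivities can be far from optimal. For $k$-SVD they may require $\Omega(k^2)$ samples on an input for which $O(k)$ samples suffice.
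\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Suppose that we may keep only $m$ random rows of a large matrix, and want them to represent it in every rank-$k$ approximation problem. With which probabilities should the rows be drawn?

Maalouf, Statman and Feldman~\cite{MSF19} sought an answer that adapts to the data. The usual recipe samples in proportion to upper bounds on the \emph{sensitivities} of the rows. They computed the sensitivities themselves, to any precision, for linear subspaces ($k$-SVD) and affine subspaces ($k$-PCA), and suggested doing the same for clustering and other problems.

Exact sensitivities minimize one particular upper bound on the sample size. In this paper we minimize the actual error of the sample, over all distributions.

\subsection{Coresets}
Let $P=\{p_1,\dots,p_n\}$ be a set with a positive weight function $w$, let $\mathcal S$ be a set of queries, and let $f:P\times\mathcal S\to[0,\infty)$ be a loss. We call $(P,w,\mathcal S,f)$ a \emph{query space} and write $\cost(S)=\sum_i w(p_i)f(p_i,S)$. A vector $W\in[0,\infty)^n$ defines an \emph{$\eps$-coreset} if
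\[
\Big|\sum_{i=1}^n W_i\,w(p_i)f(p_i,S)-\cost(S)\Big|\le\eps\cdot\cost(S)\qquad\text{for every }S\in\mathcal S .
\]
Its size is the number of non-zero entries of $W$. In $k$-SVD and $k$-PCA, $P\subset\REAL^d$, the queries are the linear, respectively affine, $k$-dimensional subspaces, and $f=\dist^2$. In $k$-means and $k$-median the queries are sets of $k$ points in $\REAL^d$, and $f$ is $\dist^2$ or $\dist$.

\subsection{Coreset constructions}

\paragraph{Sensitivity sampling.}
The sensitivity $s(p)$ is the supremum of $w(p)f(p,S)/\cost(S)$ over the queries. Sampling in proportion to upper bounds on $s$ whose sum is $t$ gives an $\eps$-coreset of size $\tilde O(td'/\eps^2)$, where $d'$ is a VC-type dimension~\cite{LS10,FL11,BFL16}. Sensitivities are bounded for shape fitting in~\cite{VX12}, and algorithms for computing them appear in~\cite{MSF19,PWZ23}.

\paragraph{Worst-case bounds.}
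Sharper analyses exist for particular problems. For $k$-SVD, ridge leverage scores need $O(k\log k/\eps^2)$ samples~\cite{CMM17}. Nearly optimal sizes are known for $\ell_p$ subspace approximation~\cite{WY25,LMW26}, and for $k$-means on worst-case and on stable inputs~\cite{BCP24}. For $\ell_p$ subspace embeddings there are improved bounds in terms of the total sensitivity~\cite{WY23}, and for $p<2$ it helps to add leverage scores to the sensitivities~\cite{MO24}. Where these bounds are tight, they are tight on some input of a class, and not on each input.

\paragraph{Optimal distributions.}
If the error is a mean squared Euclidean norm, the best distribution has a closed form; see~\cite{DKM06} for matrix products and~\cite{WZM18} for asymptotic variances of estimators. Achlioptas, Karnin and Liberty~\cite{AKL13} asked for the best way to sample the entries of a given matrix under the operator norm. Under conditions on the matrix, they nearly minimize the matrix Bernstein bound on the error. These are the closest results that we know. To our knowledge, no efficient constant-factor approximation to the best distribution was known for the true coreset error, even for $k$-SVD.

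\subsection{Our contribution}
Fix a failure probability $\delta\le1/100$ and a sample size $m\ge\ln(1/\delta)$. Let $\eps^*$ be the smallest error that any distribution achieves on the given input with these parameters. We provide:
\begin{enumerate}[(i)]
\item an algorithm that computes a distribution of error $O(\eps^*+1/m)$ for every query space, where the hidden constant is universal. It makes polynomially many calls to an oracle that returns an approximately worst query for a given reweighting; see Theorem~\ref{thm:main}.
\item the factor $4/3$, up to terms of order $1/\sqrt m$, for the expected error of unbiased sampling; see Theorem~\ref{thm:mean}.
\item distributions of error $O(\eps^*)$ for $k$-SVD and $k$-PCA in polynomial time, and for $k$-means and $k$-median in time $2^{\mathrm{poly}(k,m)}$ times a polynomial; see Theorem~\ref{thm:apps}.
\item inputs for $k$-SVD on which exact sensitivities need $\Omega(k)$ times more samples than necessary, and inputs on which every mixture of sensitivities and ridge leverage scores loses a power of $k$; see Theorem~\ref{thm:gap}.
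\end{enumerate}
By (i), the computed distribution matches, up to the stated loss, every guarantee that holds for any i.i.d.\ importance sampler on that input. The algorithm does not need to know that guarantee or its proof.

\paragraph{Technique.}
The error is a quantile of a supremum, and $q$ affects both the law of the sample and its weights. We separate the randomness from the optimization variables by giving each point one Poisson process $N$. Sampling the point at rate $t$ gives it the weight $N(t)/t$. If each point may average these weights over several rates, the error becomes convex in the averaging coefficients. The key fact is that averaging gains little: conditioning on $N(r)$, for a suitable single rate $r$, recovers a constant fraction of the noise of ordinary sampling at rate $r$. This holds in every norm, so the error never has to be estimated analytically.

Several ingredients are classical. Sharing randomness between rates is the idea of coordinated sampling~\cite{BEJ72}. Thresholding a fractional assignment goes back to~\cite{LV92}, and convex relaxations for general norms are used in~\cite{CS19}. We also use the conditional value-at-risk~\cite{RU00}, the stopping argument of Hoffmann-J{\o}rgensen~\cite{HJ74}, and online gradient descent~\cite{Zin03}.

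\section{Preliminaries}

\paragraph{Notations.}
We write $e_1,\dots,e_n$ for the standard basis of $\REAL^n$, $\one_B$ for the indicator vector of $B\subseteq[n]$, and $\one=\one_{[n]}$. The letters $c,C,C_1$ denote positive universal constants. Running times count the expected number of real arithmetic operations, with the usual polynomial costs for eigendecompositions and for drawing Poisson variables.

A query of zero cost is preserved by every reweighting. The \emph{profile} of any other query $S$ is the probability vector $a$ with $a_i=w(p_i)f(p_i,S)/\cost(S)$. Let $\A$ be the set of profiles, which we assume is non-empty, and define the seminorm
\[
\norm{y}=\sup_{a\in\A}|\ip{a}{y}|,\qquad y\in\REAL^n .
\]
Then $W$ is an $\eps$-coreset exactly when $\norm{W-\one}\le\eps$, and $s(p_i)=\norm{e_i}$. Since profiles are probability vectors,
\begin{equation}\label{eq:mono}
\norm{\one}=1,\qquad\text{and}\qquad \norm{y}\le\norm{y'}\ \text{ whenever }|y_i|\le y'_i\text{ for all }i .
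\end{equation}

\begin{definition}[Error of a distribution]\label{def:err}
Let $q$ be a distribution on $[n]$, possibly with zero entries, and let $I_1,\dots,I_m$ be independent draws from $q$. Put
\[
W=\frac1m\sum_{j=1}^m\frac{e_{I_j}}{q_{I_j}},\qquad
\eps(q)=\min\{\eps\ge0:\Pr(\norm{W-\one}>\eps)\le\delta\},\qquad
\eps^*=\inf_q\eps(q).
\]
\end{definition}

A distribution that is concentrated on one point has error at most $1$ by~\eqref{eq:mono}, so $\eps^*\le1$.

\begin{definition}[Ratio oracle]
Let $\alpha\ge1$ and $\nu(y)=\max\{0,-y_1,\dots,-y_n\}$. An \emph{$\alpha$-ratio oracle} receives $y\in\REAL^n$ and $\gamma\in(0,1]$, and returns $a\in\A\cup(-\A)$ such that
\[
\ip{a}{y}\ge\norm{y}/\alpha-\gamma\,(1+\nu(y)).
\]
\end{definition}

Computing a sensitivity is the special case $y=e_i$. We will call the oracle on random vectors with entries of both signs.

\begin{definition}[Tail mean~\cite{RU00}]
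For $\delta\in(0,1]$ and an integrable random variable $\xi$, let
\[
\rho(\xi)=\inf_{\tau\in\REAL}\Big(\tau+\frac1\delta\,\E(\xi-\tau)_+\Big).
\]
For an integrable random vector $Z\in\REAL^n$, let $\tm{Z}=\rho(\norm Z)$.
\end{definition}

Directly from the definition, $\rho$ is monotone, subadditive and positively homogeneous, and $\rho(\xi)\ge\E\xi$ with equality when $\delta=1$. Hence $\tm{\cdot}$ is a seminorm on random vectors. It agrees with $\norm{\cdot}$ on constant vectors.

\begin{observation}\label{obs:tm}
The following hold.
\begin{enumerate}[(i)]
\item $\Pr(\norm Z>\tm Z)\le\delta$.
\item $\tm{\E[Z\mid\mathcal F]}\le\tm Z$ for every $\sigma$-field $\mathcal F$.
\item If $Z_1,\dots,Z_n$ are independent with mean zero and $\theta\in[0,1]^n$, then $\tm{\sum_i\theta_iZ_i}\le\tm{\sum_iZ_i}$.
\end{enumerate}
\end{observation}
\begin{proof}
Claim (i) is Markov's inequality for $(\norm Z-\tau)_+$, and Claim (ii) is Jensen's inequality for the convex function $y\mapsto(\norm y-\tau)_+$. The left side of (iii) is convex in $\theta$, so it suffices to consider $\theta\in\{0,1\}^n$. In that case $\sum_i\theta_iZ_i$ is a conditional expectation of $\sum_iZ_i$.
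\end{proof}

\begin{theorem}[Montgomery-Smith~\cite{MS93}]\label{thm:ms}
Let $Y_1,\dots,Y_m$ be i.i.d.\ random vectors in a Banach space. For every $u>0$,
\[
\Pr\Big(\max_{j\le m}\norm{Y_1+\dots+Y_j}>30u\Big)\le9\Pr\big(\norm{Y_1+\dots+Y_m}>u\big).
\]
\end{theorem}
This applies to our seminorm after taking the quotient by its kernel.

\paragraph{Poisson processes.}
Let $N$ be a Poisson process of unit intensity. For all $t,r>0$,
\begin{equation}\label{eq:poisson}
\E[N(t)-t\mid N(r)]=\frac{\min\{t,r\}}{r}\,(N(r)-r).
\end{equation}
Indeed, if $t\le r$ then $N(t)$ is conditionally binomial with parameters $N(r)$ and $t/r$. If $t>r$ then $N(t)-N(r)$ is independent of $N(r)$.

\section{A Convex Relaxation and its Rounding}\label{sec:relax}

From now on $\delta\le1/100$ and $m\ge\ln(1/\delta)$, unless stated otherwise. Let $G=\lceil8m^2n/\delta\rceil$, and let $T=\{0,m/G,2m/G,\dots,m\}$ be the set of candidate rates. A fractional assignment of rates to points is an element of the polytope
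\[
\X=\Big\{x\in[0,1]^{[n]\times T}:\ \sum_{t\in T}x_{it}=1\text{ for every }i,\quad\sum_{i,t}t\,x_{it}\le m\Big\}.
\]
Let $N_1,\dots,N_n$ be independent Poisson processes of unit intensity. Define
\begin{equation}\label{eq:Z}
Z_{i,0}=-e_i,\qquad Z_{i,t}=(N_i(t)-t)\Big(\frac{e_i}{t}-\frac{\one}{m}\Big)\quad\text{for real }t>0,
\end{equation}
and
\[
Z(x)=\sum_{i,t}x_{it}Z_{i,t},\qquad\Psi(x)=\tm{Z(x)}.
\]
The rate $0$ stands for never sampling the point. The term $\one/m$ in~\eqref{eq:Z} cancels the error that comes only from a Poisson sample having a random size. Since $Z(x)$ is linear in $x$, the function $\Psi$ is convex.

Algorithm~\ref{alg:round} turns a fractional assignment into a distribution.

\begin{algorithm}[ht]
\caption{\textsc{Round}$(x)$; see Lemma~\ref{lem:round}}\label{alg:round}
\DontPrintSemicolon
\KwIn{A fractional assignment $x\in\X$.}
\KwOut{A distribution $q$ on $[n]$.}
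$B:=\{i:x_{i0}>1/2\}$\;
\lIf{$B=[n]$}{\Return $e_1$}
\For{every $i\notin B$}{
choose $r_i>0$ such that $\displaystyle\sum_{t>0}x_{it}\min\{1,r_i/t\}=\sum_{t>0}x_{it}\min\{1,t/r_i\}$\label{line:balance}\;
}
\Return $q$, where $q_i=r_i/\sum_{j\notin B}r_j$ for $i\notin B$, and $q_i=0$ for $i\in B$\;
\end{algorithm}

\begin{lemma}\label{lem:round}
Let $x\in\X$, and let $q$ be the output of \textsc{Round}$(x)$. Then $\eps(q)\le42\,\Psi(x)$.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi(x)$ and $b=(x_{10},\dots,x_{n0})$.

\textbf{Dropped points.}
We have $\E Z(x)=-b$, so $\norm b\le\Psi$. By~\eqref{eq:mono} and the triangle inequality,
\begin{equation}\label{eq:drop}
\norm{\one_B}\le2\Psi,\qquad\tm{Z(x)+b}\le2\Psi .
\end{equation}
If $B=[n]$ then $\eps(q)\le1\le2\Psi$. Assume from now on that $B\ne[n]$.

\textbf{One rate for each point.}
Let $i\notin B$. Both sides of the equation in Line~\ref{line:balance} are continuous in $r_i$. As $r_i$ goes from $0$ to $\infty$, the left side rises from $0$ to $1-b_i$ and the right side falls from $1-b_i$ to $0$. Hence a solution exists, and between consecutive rates of $T$ finding it amounts to solving a quadratic equation.

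Let $c_i$ be the common value of the two sides. Their sum is at least $1-b_i\ge1/2$, so $c_i\ge1/4$. The right side gives $r_ic_i\le\sum_ttx_{it}$, and therefore
\begin{equation}\label{eq:budget}
\bar r:=\sum_{i\notin B}r_i\le4m .
\end{equation}
By~\eqref{eq:poisson},
\begin{align*}
\E\Big[\sum_{t>0}x_{it}Z_{i,t}\ \Big|\ N_i(r_i)\Big]
&=(N_i(r_i)-r_i)\sum_{t>0}x_{it}\Big(\min\{1,r_i/t\}\,\frac{e_i}{r_i}-\min\{1,t/r_i\}\,\frac{\one}{m}\Big)\\
&=c_i\,Z_{i,r_i}.
\end{align*}
Condition $Z(x)+b=\sum_i\sum_{t>0}x_{it}Z_{i,t}$ on $(N_i(r_i))_{i\notin B}$. The terms with $i\in B$ vanish, and we obtain $\sum_{i\notin B}c_iZ_{i,r_i}$. Apply Observation~\ref{obs:tm}(ii), and then Observation~\ref{obs:tm}(iii) with $\theta_i=1/(4c_i)$. Together with~\eqref{eq:drop}, this shows that
\begin{equation}\label{eq:U}
U:=\sum_{i\notin B}Z_{i,r_i}\qquad\text{satisfies}\qquad\tm U\le8\Psi .
\end{equation}

\textbf{Exactly $m$ draws.}
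Let $I_1,I_2,\dots$ be independent draws from $q$, and let $N$ be an independent Poisson variable of mean $\bar r$. The multiplicities of the indices in $I_1,\dots,I_N$ have the law of $(N_i(r_i))_{i\notin B}$. Put $V_j=e_{I_j}/q_{I_j}-\one_{[n]\setminus B}$, which has mean zero. Then $U$ can be realized as
\[
U=\frac1{\bar r}\sum_{j=1}^NV_j+(N-\bar r)\Big(\frac{\one_{[n]\setminus B}}{\bar r}-\frac{\one}{m}\Big).
\]
Let $W$ be formed from the first $m$ draws. By symmetry, $\E[V_j\mid W]=W-\one_{[n]\setminus B}$ for $j\le m$, while $\E[V_j\mid W]=0$ for $j>m$. Thus
\begin{equation}\label{eq:depoisson}
\E[U\mid W]=\frac{\E\min\{N,m\}}{\bar r}\,\big(W-\one_{[n]\setminus B}\big).
\end{equation}
We have
\[
\min\{N,m\}\ge\tfrac25\min\{N,5m/2\}\ge\tfrac25\big(N-N^2/(10m)\big),
\]
and $\E N^2=\bar r+\bar r^2\le5m\bar r$ by~\eqref{eq:budget}. So the scalar in~\eqref{eq:depoisson} is at least $1/5$. By~\eqref{eq:drop} and~\eqref{eq:U},
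\[
\tm{W-\one}\le5\tm U+\norm{\one_B}\le42\Psi .
\]
The lemma follows from Observation~\ref{obs:tm}(i).
\end{proof}

\section{Reduction from Failure Probability to Tail Mean}

We now bound the optimum of the relaxation in terms of $\eps^*$. A distribution of small error may have a large tail mean, since it may on rare occasions draw a point with a huge weight. We assign the rate $0$ to such points and show that the remaining sum has a geometric tail.

\begin{lemma}\label{lem:relax}
$\displaystyle\min_{x\in\X}\Psi(x)\le C_1(\eps^*+1/m)$.
\end{lemma}
\begin{proof}
Let $\eps=\eps^*+1/m\le2$, and let $q^*$ satisfy $\eps(q^*)\le\eps$.

\textbf{Moving to the grid.}
Choose a distribution $q$ whose entries are multiples of $1/G$ and satisfy $|q_i-q_i^*|\le1/G$. The $m$ draws from $q$ and from $q^*$ can be coupled so that they coincide, except with probability $mn/G\le\delta/2$. Except with probability $\delta/2$, every index drawn from $q^*$ has $q^*_i\ge\delta/(2mn)$. For such an index, $|q_i-q_i^*|\le q_i^*/(4m)$, and so $|q_i^*/q_i-1|\le1/(3m)$.

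Let $W$ and $W^*$ be the two weight vectors. If both events hold and $\norm{W^*-\one}\le\eps$, then~\eqref{eq:mono} gives $\norm{W-W^*}\le(1+\eps)/(3m)\le\eps$. Hence
\begin{equation}\label{eq:grid}
\Pr(\norm{W-\one}>2\eps)\le2\delta .
\end{equation}

\textbf{Removing large increments.}
For $q_i>0$ let $y_i=(e_i/q_i-\one)/m$, so that $W-\one=\sum_{j\le m}y_{I_j}$. Call a block of $m$ draws \emph{regular} if every partial sum of its vectors $y_{I_j}$ has norm at most $60\eps$. By~\eqref{eq:grid} and Theorem~\ref{thm:ms}, a block is regular with probability at least $1-18\delta$.

All the draws of a regular block lie in
\[
H=\{i:q_i>0,\ \norm{y_i}\le120\eps\}.
\]
Therefore $\theta=\sum_{i\in H}q_i$ satisfies $\theta^m\ge1-18\delta>1/e$, and $1-\theta\le-\ln\theta\le1/m\le\eps$.

Let $x\in\X$ assign the rate $mq_i$ to every $i\in H$, and the rate $0$ to every other index. Expanding~\eqref{eq:Z} gives
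\begin{equation}\label{eq:Zx}
Z(x)=\sum_{i\in H}N_i(mq_i)\,y_i-(1-\theta)\one=Y(1)-(1-\theta)\one,
\end{equation}
where $Y(u)=\sum_{i\in H}N_i(umq_i)\,y_i$.

\textbf{The tail of $Y$.}
The process $Y$ has stationary independent increments, and its jumps have norm at most $120\eps$. It can be generated by drawing from $q$ at the arrival times of a Poisson process of intensity $m$, and ignoring the draws outside $H$.

The probability of more than $3m$ arrivals by time $1$ is at most $e^{-3m}e^{(e-1)m}\le e^{-m}\le\delta$. The first three blocks of $m$ draws are all regular except with probability $54\delta$. Hence
\[
\Pr\Big(\sup_{u\le1}\norm{Y(u)}>180\eps\Big)\le55\delta .
\]
Restart the process whenever it has moved by more than $180\eps$ since the previous restart. It moves by at most $300\eps$ from one restart to the next. By the strong Markov property, $j$ restarts occur by time $1$ with probability at most $(55\delta)^j$. So $\Pr(\norm{Y(1)}>300j\eps)\le(55\delta)^j$ for every integer $j\ge1$. Since $55\delta\le0.55$,
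\[
\E(\norm{Y(1)}-300\eps)_+\le300\eps\sum_{j\ge1}(55\delta)^j\le123\cdot300\,\eps\delta .
\]
Taking $\tau=300\eps$ in the definition of $\rho$ gives $\tm{Y(1)}\le124\cdot300\,\eps$. The lemma follows from~\eqref{eq:Zx} and $1-\theta\le\eps$.
\end{proof}

In shape-fitting problems, the additive term is dominated by $\eps^*$.

\begin{observation}\label{obs:fit}
Suppose that for every $i$ there is a profile $a\in\A$ with $a_i=0$. Then $\eps^*\ge1/(30m)$.
\end{observation}
\begin{proof}
For every $q$ and every $i$ in its support, such a profile shows that $\norm{(e_i/q_i-\one)/m}\ge1/m$. If $u<1/(30m)$, the left side in Theorem~\ref{thm:ms} therefore equals $1$. Hence $\Pr(\norm{W-\one}>u)\ge1/9>\delta$.
\end{proof}

\section{Optimal Sampling for Every Query Space}

Lemmas~\ref{lem:round} and~\ref{lem:relax} characterize the optimal error by a convex program:
\[
\eps^*/42\le\min_{x\in\X}\Psi(x)\le C_1(\eps^*+1/m).
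\]
Algorithm~\ref{alg:main} solves this program. In each round it simulates a sample, asks for a query on which that sample errs, and adjusts the rates. The parameters $R$ and $\Gamma$ are specified in Lemma~\ref{lem:sgd}.

\begin{algorithm}[ht]
\caption{\textsc{Optimal-Distribution}$(P,w,m,\delta,\beta)$; see Theorem~\ref{thm:main}}\label{alg:main}
\DontPrintSemicolon
\KwIn{A query space with a ratio oracle, a sample size $m$, and probabilities $\delta,\beta$.}
\KwOut{A distribution $q$ on $[n]$.}
$\gamma:=1/m$; \ $x^1:=$ any element of $\X$; \ $\tau^1:=0$\;
\For{$j:=1$ \KwTo $R$}{
draw an independent copy $Z^j$ of the random linear map $Z$\;
$a^j:=$ the answer of the oracle to $(Z^j(x^j),\gamma)$\;
$\ell_j(x,\tau):=\tau+\delta^{-1}\big(\ip{a^j}{Z^j(x)}-\tau\big)_+$\;
$g^j:=$ a subgradient of $\ell_j$ at $(x^j,\tau^j)$\;
$(x^{j+1},\tau^{j+1}):=$ the Euclidean projection of $(x^j,\tau^j)-g^j/\sqrt R$ onto $\X\times[0,\Gamma]$\;
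}
$\bar x:=\frac1R\sum_{j=1}^Rx^j$\;
\Return \textsc{Round}$(\bar x)$\;
\end{algorithm}

We will use the loop twice, so we analyze it for a general polytope and map.

\begin{lemma}\label{lem:sgd}
Let $\delta,\gamma,\beta\in(0,1]$ and $\sigma\ge1$. Let $\X\subseteq[0,1]^J$ be a polytope, and let $Z(x)=\sum_{l=1}^Jx_lZ_l$ be a random linear map with $\E\norm{Z_l}_\infty^2\le\sigma^2$ for every $l$. Suppose that $\rho(1+\nu(Z(x)))\le6$ on $\X$, and put $\Psi(x)=\tm{Z(x)}$.

Run the loop of Algorithm~\ref{alg:main} with an $\alpha$-ratio oracle, $\Gamma=J\sigma/\delta$, and a sufficiently large $R=\mathrm{poly}(J,\sigma,1/\gamma,1/\delta,1/\beta)$. Then, with probability at least $1-\beta$,
\[
\Psi(\bar x)\le\alpha\big(\min_{\X}\Psi+7\gamma\big).
\]
\end{lemma}
\begin{proof}
Let $x^*$ minimize $\Psi$. The infimum that defines $\Psi(x^*)$ is attained at some $\tau^*\ge0$, and $\tau^*\le\Psi(x^*)\le\Gamma$. Write $\E_j$ for expectation conditioned on the rounds before the $j$th. Since $\ip{a^j}{y}\le\norm y$ for every $y$,
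\begin{equation}\label{eq:upper}
\E_j\,\ell_j(x^*,\tau^*)\le\Psi(x^*).
\end{equation}
Apply the guarantee of the oracle, and the monotonicity and subadditivity of $\rho$, under the conditional law. This gives
\begin{equation}\label{eq:lower}
\E_j\,\ell_j(x^j,\tau^j)\ge\rho\big(\ip{a^j}{Z^j(x^j)}\big)\ge\Psi(x^j)/\alpha-6\gamma .
\end{equation}
The functions $\ell_j$ are convex, and the squared diameter of $\X\times[0,\Gamma]$ is at most $J+\Gamma^2$. The regret bound for projected gradient descent~\cite{Zin03} gives
\begin{equation}\label{eq:regret}
\frac1R\sum_{j=1}^R\big(\ell_j(x^j,\tau^j)-\ell_j(x^*,\tau^*)\big)\le\frac1{2\sqrt R}\Big(J+\Gamma^2+\frac1R\sum_{j=1}^R\norm{g^j}_2^2\Big).
\end{equation}
Since $\norm{a^j}_1=1$, the conditional second moments of $\norm{g^j}_2$ and of the summands on the left are polynomial in $J,\sigma,1/\delta$. Martingale differences are orthogonal, so replacing each summand by its conditional expectation changes the left side by $\mathrm{poly}(J,\sigma,1/\delta)/\sqrt R$ in $L^2$.

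By~\eqref{eq:upper}--\eqref{eq:regret} and the convexity of $\Psi$,
\[
\Psi(\bar x)/\alpha\le\Psi(x^*)+6\gamma+\Xi,\qquad\text{where }\ \E|\Xi|\le\mathrm{poly}(J,\sigma,1/\delta)/\sqrt R .
\]
Choose $R$ so that $\E|\Xi|\le\beta\gamma$, and apply Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $(P,w,\mathcal S,f)$ be a query space of $n$ points with an $\alpha$-ratio oracle. Let $0<\delta\le1/100$, $m\ge\ln(1/\delta)$ and $\beta\in(0,1)$. Algorithm~\ref{alg:main} uses $\mathrm{poly}(n,m,1/\delta,1/\beta)$ operations and oracle calls, and with probability at least $1-\beta$ its output satisfies
\[
\eps(q)\le C\alpha\,(\eps^*+1/m).
\]
If every point has loss zero on some query of positive cost, then $\eps(q)\le C\alpha\,\eps^*$.
\end{theorem}
\begin{proof}
We check the assumptions of Lemma~\ref{lem:sgd} for the map of Section~\ref{sec:relax}. Here $J=n(G+1)$. For $0<t\le m$ we have $\norm{Z_{i,t}}_\infty\le|N_i(t)/t-1|$, whose second moment is $1/t$. So we may take $\sigma^2=G$.

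Let $x\in\X$ and $K=\sum_{i,t}x_{it}N_i(t)$. By~\eqref{eq:Z}, $\nu(Z(x))\le1+K/m$. Independence over $i$ and H\"older's inequality over $t$ give
\[
\E e^K\le\prod_{i,t}\big(\E e^{N_i(t)}\big)^{x_{it}}\le e^{(e-1)m}\le e^{2m}.
\]
Hence $\rho(K)\le3m+\delta^{-1}\E e^{K-3m}\le3m+1\le4m$, and $\rho(1+\nu(Z(x)))\le6$.

By Lemmas~\ref{lem:round}, \ref{lem:sgd} and~\ref{lem:relax}, with probability at least $1-\beta$,
\[
\eps(q)\le42\,\Psi(\bar x)\le42\alpha\big(C_1(\eps^*+1/m)+7/m\big).
\]
The last claim follows from Observation~\ref{obs:fit}, after increasing $C$.
\end{proof}

The constant that this proof gives is large. A much smaller one holds for the expected error of distributions with positive entries, for which $\E W=\one$. Let $E_m(q)=\E\norm{W-\one}$ for $m$ draws from $q$, and let $E_m^*$ be its infimum over such distributions.

\begin{theorem}\label{thm:mean}
Given a $1$-ratio oracle, $m\ge1$ and $\beta\in(0,1)$, one can compute a distribution $q$ with positive entries using $\mathrm{poly}(n,m,1/\beta)$ operations and oracle calls. With probability at least $1-\beta$, it satisfies, for every integer $\lambda\ge1$,
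\[
E_{\lambda m}(q)\le\Big(\frac{4\lambda}{4\lambda-1}+\frac C{\sqrt m}\Big)E_m^*+\frac C{\sqrt m}.
\]
In particular, the leading factor is $4/3$ for equal sample sizes.
\end{theorem}
\begin{proof}
Let $\eta=1/\sqrt m$. For a vector $r$ of positive rates let $X[r]=\sum_i(N_i(r_i)/r_i-1)e_i$.

\textbf{Comparing the two ways to sample.}
For positive $q$ we can write
\[
X[mq]=\frac1m\sum_{j\le N}V_j+\Big(\frac Nm-1\Big)\one,
\]
where $V_j=e_{I_j}/q_{I_j}-\one$ and $N$ is an independent Poisson variable of mean $m$. We have $\E(N-m)_+=\E(m-N)_+\le\eta m/2$. As in~\eqref{eq:depoisson}, conditioning on $W$ gives the left inequality in
\begin{equation}\label{eq:compare}
(1-\eta/2)\,E_m(q)\le\E\norm{X[mq]}\le(1+\eta/2)\,E_m(q)+\eta .
\end{equation}
For the right inequality, let $h(l)=\E\norm{V_1+\dots+V_l}$. By Jensen's inequality $h(l)$ is non-decreasing, and by averaging over subsets $h(l)/l$ is non-increasing. So $h(l)\le\max\{1,l/m\}\,h(m)$, and it remains to average over $l=N$.

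\textbf{The relaxation.}
Use the rates $j\eta m/n$ for $1\le j\le\lceil n/\eta\rceil$. Define the polytope as before, with the budget $(1+\eta)m$. Let
\[
X(x)=\sum_{i,t}x_{it}(N_i(t)/t-1)e_i,\qquad\Phi(x)=\E\norm{X(x)}.
\]
By~\eqref{eq:poisson}, increasing the rates replaces $X[r]$ by a conditional expectation of it. Rounding the entries of any $mq$ up to our rates stays within the budget. Hence~\eqref{eq:compare} gives $\min\Phi\le(1+\eta/2)E_m^*+\eta$.

Since $\nu(X(x))\le1$, Lemma~\ref{lem:sgd} applies with $\delta=1$ and $\gamma=\eta$. With probability at least $1-\beta$ it yields $x$ such that $\Phi(x)\le(1+\eta/2)E_m^*+8\eta$.

\textbf{The rounding.}
Put $\bar t_i=\sum_ttx_{it}$ and $q_i=\bar t_i/\sum_j\bar t_j$. Let $r_i=\lambda mq_i\ge\lambda\bar t_i/(1+\eta)$. By~\eqref{eq:poisson}, conditioning $X(x)$ on $(N_i(r_i))_i$ gives $\sum_ic_i(N_i(r_i)/r_i-1)e_i$, where
\[
c_i=\sum_tx_{it}\min\{1,r_i/t\}\ge\sum_tx_{it}\Big(1-\frac t{4r_i}\Big)\ge1-\frac{1+\eta}{4\lambda}.
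\]
The first inequality uses $1/u+u/4\ge1$. By Observation~\ref{obs:tm}(ii) and~(iii),
\[
\E\norm{X[\lambda mq]}\le\Big(1-\frac{1+\eta}{4\lambda}\Big)^{-1}\Phi(x).
\]
The left inequality of~\eqref{eq:compare}, for $\lambda m$ draws, completes the proof.
\end{proof}

\section{Optimal Sampling for $k$-SVD, $k$-PCA and $k$-Clustering}

It remains to implement the oracle. For $k$-SVD this is a trace-ratio problem~\cite{ZLN10}, which is solved in~\cite{MSF19} with a numerator of rank one. Our numerators are indefinite, and bisection suffices for them. In this section we assume that no query fits all of $P$ exactly.

\begin{lemma}\label{lem:oracle}
Let $(P,w)$ be a weighted set of $n$ points in $\REAL^d$.
\begin{enumerate}[(i)]
\item For $k$-SVD and for $k$-PCA there is a $1$-ratio oracle whose time is polynomial in $n$, $d$ and $\log(2+\norm y_\infty/\gamma)$.
\item For $k$-means and for $k$-median there is a randomized $2$-ratio oracle that fails with probability at most $\beta'$. Its time is $2^{\mathrm{poly}(k/\gamma)}\log(2/\beta')$ times such a polynomial.
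\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of Claim (i).}
We maximize $\ip ay$ over $a\in\A$ up to an additive $\gamma$, do the same for $-y$, and return the better answer. The maximum lies in $[-\norm y_\infty,\norm y_\infty]$. For a threshold $\theta$, put $u_i=(y_i-\theta)w(p_i)$. The profile of $S$ satisfies $\ip ay>\theta$ exactly when
\begin{equation}\label{eq:test}
\sum_iu_i\,\dist^2(p_i,S)>0 .
\end{equation}
By bisection, it suffices to find such an $S$ or to report that there is none.

For $k$-SVD, let $\Pi$ be the projection onto $S^\perp$. The left side of~\eqref{eq:test} is $\mathrm{Tr}(\Pi\sum_iu_ip_ip_i^T)$. It is maximized by projecting onto the top $d-k$ eigenvectors of $\sum_iu_ip_ip_i^T$.

For $k$-PCA, let $\theta_0=\sum_iy_iw(p_i)/\sum_iw(p_i)$. A flat at distance at least $C(1+\norm y_\infty)\,\mathrm{diam}(P)/\gamma$ from $P$ has $\ip ay\ge\theta_0-\gamma/2$. So only thresholds $\theta>\theta_0$ need to be tested, and for them $\sum_iu_i<0$. Let $\bar p=\sum_iu_ip_i/\sum_iu_i$. If $S$ passes through $v$ and $\Pi$ projects onto its normal space, then
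\[
\sum_iu_i\,\dist^2(p_i,S)=\sum_iu_i\norm{\Pi(p_i-\bar p)}_2^2+\Big(\sum_iu_i\Big)\norm{\Pi(\bar p-v)}_2^2 .
\]
The best choice is $v=\bar p$, which reduces the test to the linear case.

\textbf{Proof of Claim (ii).}
Write $y=y^+-y^-$ for the positive and negative parts of $y$. For both problems, an $\eps$-coreset of size $\mathrm{poly}(k/\eps)$ can be computed in polynomial time with probability $0.9$~\cite{HV20}. Compute $(\gamma/18)$-coresets of $P$ for the three weightings $y^+w$, $y^-w$ and $w$.

For a query $S$, let $F(S)$ be the difference between the first two coreset costs, divided by the third. If $a$ is the profile of $S$, then
\[
|F(S)-\ip ay|\le\frac\gamma6\ip a{y^++y^-}\le\frac\gamma6\big(\norm y+2\nu(y)\big).
\]
Maximize $|F|$ up to an additive $\gamma$. The resulting profile, with the appropriate sign, satisfies
\[
\ip ay\ge\norm y-\frac\gamma3\big(\norm y+2\nu(y)\big)-\gamma\ge\norm y/2-\gamma(1+\nu(y)).
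\]
The function $F$ involves $\mathrm{poly}(k/\gamma)$ points and is invariant under isometries that fix their span. So the centers may be restricted to a space with at most $k$ further dimensions. Each threshold test for $|F|$ is then an existential formula over the reals, of constant degree and with $\mathrm{poly}(k/\gamma)$ variables and polynomials. It can be solved in $2^{\mathrm{poly}(k/\gamma)}$ operations~\cite{BPR06}.

Since $\ip ay$ can be evaluated on $P$, we repeat this $O(\log(2/\beta'))$ times and keep the best answer.
\end{proof}

\begin{theorem}\label{thm:apps}
Let $k\ge1$, $0<\delta\le1/100$ and $m\ge\ln(1/\delta)$. For $k$-SVD and $k$-PCA, a distribution $q$ with
\[
\eps(q)\le C\,\eps^*
\]
can be computed with probability at least $1-\delta$ in time $\mathrm{poly}(n,d,m,1/\delta)$. For $k$-means and $k$-median the same holds in time $2^{\mathrm{poly}(k,m)}\,\mathrm{poly}(n,d,1/\delta)$.
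\end{theorem}
\begin{proof}
In each of these problems, every point lies on some query. Apply Theorem~\ref{thm:main} with $\beta=\delta/2$, and Lemma~\ref{lem:oracle} with $\beta'=\delta/(2R)$.
\end{proof}

\section{Comparison with Existing Distributions}

We show that the usual scores do not have the guarantee of Theorem~\ref{thm:apps}. In this section $\delta=1/100$.

\subsection{Lower bounds for $k$-SVD}
Let $M=\sum_iw(p_i)p_ip_i^T$, and let $\Delta$ be the optimal cost. The ridge leverage score of $p_i$ is $w(p_i)\,p_i^T(M+\frac\Delta kI)^{-1}p_i$; see~\cite{CMM17}.

\begin{theorem}\label{thm:gap}
Let $k$ be a sufficiently large even integer.
\begin{enumerate}[(i)]
\item There is an input for $k$-SVD such that $\eps^*\le C\sqrt{k/m}$ for every $m\ge k$, while sampling by exact sensitivities has error at least $1$ for every $m\le k^2/32$.
\item For every $m_0\ge k^2$ there is an input such that the following holds for all $m\in[k^2,m_0]$. We have $\eps^*\le C/\sqrt m$, while every mixture of the exact sensitivity distribution and the ridge leverage distribution has error at least $ck^{1/4}/\sqrt m$.
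\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Proof of Claim (i).}
Let $h=k/2$, and work in $\REAL^h\oplus\REAL^{2k}$. The \emph{head} consists of the vectors $\{\pm1\}^h$ in the first summand, each of weight $2k\cdot2^{-h}$. The \emph{tail} consists of the $2k$ standard basis vectors of the second summand, each of weight $1$. Thus $M=2kI_h\oplus I_{2k}$.

The tail costs at least $k$ on every query, so its total sensitivity is at most $2$. For a head point $v$, consider the query spanned by $v^\perp\cap\REAL^h$ and $h+1$ tail points. Its cost is at most $4k$, of which $v$ contributes $2k\cdot2^{-h}h$. So the total sensitivity of the head is at least $k/4$.

Under exact sensitivities, a draw therefore falls in the tail with probability at most $8/k$. If $m\le k^2/32$, then by Markov's inequality at most $k/2$ draws do so, with probability at least $1/2$. In this event the whole sample lies in a $k$-subspace. Its cost on that subspace is zero, so its error is at least $1$.

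Now give the head and the tail probability $1/2$ each, uniformly within each part. Let $\xi_j=\sqrt2\,v$ if the $j$th draw is a head point $v$, and $\xi_j=0$ otherwise. These are independent isotropic vectors in $\REAL^h$ with a universally bounded sub-Gaussian norm. For such vectors and $m\ge h$, \cite[Theorem~4.7.1]{Ver18} states that
\[
\kappa=\Big\lVert\frac1m\sum_j\xi_j\xi_j^T-I\Big\rVert_{\mathrm{op}}\qquad\text{satisfies}\qquad\E\kappa\le C\sqrt{h/m}.
\]
On every query, the cost of the head is preserved up to a relative error $\kappa$. The cost of the tail changes by at most $\sum_{i\in\mathrm{tail}}|W_i-1|$, whose expectation is at most $2k\sqrt{4k/m}$. Since every query costs at least $k$, we get $\E\norm{W-\one}=O(\sqrt{k/m})$. Markov's inequality proves the claim.

\textbf{Proof of Claim (ii).}
Let $L=400m_0^2$. Take $k+L$ points of weight $1$ on distinct coordinate axes. The squared length $\mu_i$ is $k^{-3/2}$ for $k$ \emph{long} points, and $1/L$ for $L$ \emph{short} points. Then $\Delta=1$, and every query costs between $1$ and $2$.

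The sensitivity of $p_i$ lies in $[\mu_i/2,\mu_i]$, and its ridge leverage score lies in $[k\mu_i/2,k\mu_i]$. So every mixture $q$ of the two distributions has $\mu_i/4\le q_i\le2\mu_i$.

Under such a $q$, the multiplicity of a long point is binomial, with success probability $o(1)$ and mean between $\sqrt k/4$ and $2mk^{-3/2}$. By the Berry--Esseen theorem, for large $k$ we have $|W_i-1|\ge0.1\,k^{3/4}/\sqrt{2m}$ with probability at least $0.9$. With probability at least $0.8$, this holds for at least half of the long points.

Form one query from the long points with $W_i>1$ and another from the remaining long points. Complete each to dimension $k$ with unsampled short points. The signed errors of the sampled cost on these two queries differ by at least
\[
k^{-3/2}\sum_{i\text{ long}}|W_i-1|-k/L .
\]
Both costs are at most $2$, so $\norm{W-\one}$ is at least a quarter of this quantity. This proves the lower bound.

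Now give the long and the short points probability $1/2$ each, uniformly within each group. The diagonal entries of a rank-$k$ projection lie in $[0,1]$ and sum to $k$. Hence
\[
\norm{W-\one}\le\sum_{i\text{ long}}\mu_i|W_i-1|+\Big|\sum_{i\text{ short}}\mu_i(W_i-1)\Big|+k\max_{i\text{ short}}\mu_i|W_i-1| .
\]
The first two terms have expectations at most $\sqrt{2/m}$ and $1/\sqrt m$. With probability at least $1-1/400$ no short point is drawn twice, and then the last term is at most $2k/m\le2/\sqrt m$. Markov's inequality gives $\eps^*\le C/\sqrt m$.
\end{proof}

The better distribution in Claim~(i) is itself proportional to valid sensitivity bounds, namely $h2^{-h}$ on the head and $1/4$ on the tail. Thus replacing loose bounds by the exact sensitivities can \emph{increase} the required sample size by a factor of $\Omega(k)$.

\subsection{Conclusions and open problems}
On every input, the error of the best importance sampler is determined by a convex program, up to a universal constant and an additive $O(1/m)$. A matching distribution can be found with the ratio maximization that defines sensitivity, applied to simulated sampling errors in place of single points.

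Our benchmark is i.i.d.\ sampling with inverse-probability weights. Stratified or deterministic constructions may do better, and we make no claim about them. Theorem~\ref{thm:main} compares errors at a fixed sample size; it does not compare sample sizes at exactly the same error. Its constant and its polynomial running time are both large, and we have not run experiments.

We leave three questions. Can a constant-factor optimal distribution for $k$-SVD be computed in about the time of one SVD? Can the factor $4/3$ in Theorem~\ref{thm:mean} be replaced by one that is arbitrarily close to $1$? Is there an algorithm for $k$-means whose running time is polynomial in $k$ and $m$?

\end{document}
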